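\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\T}{\mathbf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fin}{F_{\rm in}}
\newcommand{\Fout}{F_{\rm out}}
\newcommand{\hFin}{\widehat F_{\rm in}}
\newcommand{\hFout}{\widehat F_{\rm out}}
\newcommand{\muin}{\mu_{\rm in}}
\newcommand{\muout}{\mu_{\rm out}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A Short Proof of Exact Recovery by\\ Higher-Order Spectral Clustering}
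\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Higher-order spectral clustering splits a geometric graph by the signs of an adjacency eigenvector that need not be a leading one. Avrachenkov, Bobu and Dreveton proved that in the dense Soft Geometric Block Model it misclassifies $O(\log n)$ nodes, and none after a majority vote. We give a short proof based on Parseval's identity and Hoeffding's inequality. It needs neither the limiting spectrum nor a perturbation theorem, and it shows that recovery is already exact before the vote. The same estimates also give the limiting spectrum, with no regularity assumption on the connectivity functions.
\end{abstract}

\section{Introduction}

A standard way to find two communities in a graph is to read them from the signs of a second eigenvector. This may fail when the edges also depend on hidden positions of the nodes, as in the Geometric Block Model~\cite{GMPS}, because the second eigenvector may then describe a cut of the underlying space.

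Avrachenkov, Bobu and Dreveton~\cite{ABD} showed that the communities can still be found deeper in the spectrum. Their algorithm, higher-order spectral clustering, selects an eigenvalue using the intra- and inter-community edge densities. Their main result is its consistency in the Soft Geometric Block Model (SGBM), under a non-degeneracy condition on Fourier coefficients: with high probability it makes $O(\log n)$ errors \cite[Theorem~2]{ABD}, and a local improvement step removes them all \cite[Theorem~4]{ABD}.

The existing proofs first determine the limiting spectrum, then deduce a spectral gap, and finally apply a perturbation theorem. In \cite{ABD}, following Bordenave~\cite{Bordenave}, the spectrum is obtained by counting closed walks of every length, together with Carleman's criterion and Talagrand's inequality. Allem et al.~\cite{Allem} extend this method to several communities. The shortest route we know of is that of Avrachenkov, Sibemberg and Van Werde~\cite{ASV}. They replace the walk counting by theorems of Koltchinskii and Gin\'e~\cite{KG} and Koltchinskii~\cite{Kol} on sampled integral operators, which they combine with the matrix Bernstein inequality, Weyl's inequality and the Davis--Kahan theorem. This gives $o(n)$ errors, and it covers sparser graphs and general geometries. It is written for proportional connectivity functions, but its spectral analysis extends to the SGBM \cite[Remark~3.3]{ASV}.

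Our contribution is a direct proof that skips all three stages. Counting neighbours shows that the Fourier modes, sampled at the nodes, are approximate eigenvectors of the adjacency matrix. One of these modes is the vector of labels, and by symmetry of the matrix the selected eigenvector is nearly orthogonal to each of the others. Counting common neighbours expands the \emph{square} of the matrix in the same modes, with summable weights. When this expansion is applied to the selected eigenvector, only the vector of labels survives. The expansion holds in every coordinate, so no node is misclassified, even without local improvement. This agrees with the experiments reported in~\cite{ABD}.

The ingredients have their own history. Sampled Fourier modes appear as approximate eigenvectors of Euclidean random matrices in \cite{MPZ,Bordenave}, and the vector of labels plays this role in~\cite{ABD}. The idea of squaring a graph matrix to make its entries concentrate is taken from Rohe, Chatterjee and Yu~\cite{RCY}, who then apply the Davis--Kahan theorem. The expansion of an iterated kernel in eigenfunctions is classical Hilbert--Schmidt theory. Entrywise control of eigenvectors is known, by heavier methods, for kernel operators~\cite{LBB,Dias}, for latent position graphs~\cite{TC}, and for the Stochastic Block Model, where it likewise makes a clean-up step unnecessary~\cite{AFWZ}. What we add is the observation that the two counts suffice on their own.

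Section~\ref{sec:model} sets up the model and states the two estimates, which are proved in Appendix~\ref{app:count}. Section~\ref{sec:spectrum} derives from them the limiting spectrum and the spectral gap of \cite[Theorem~1 and Proposition~1]{ABD}. Section~\ref{sec:consistency} proves the main theorem without using either result, and Section~\ref{sec:conclusion} discusses the limits of the method.

\section{Model definition and notations}\label{sec:model}

\subsection{Notations}

We write $\T^d=\R^d/\Z^d$ and $\widehat F(k)=\int_{\T^d}F(x)e^{-2\pi \mathrm{i}\,k\cdot x}\,dx$ for $k\in\Z^d$. On $\mathbb C^n$ we use the \emph{normalized} inner product and the norms
\[
\ip uv=\frac1n\sum_{i=1}^n u_i\overline{v_i},\qquad \|u\|_2=\ip uu^{1/2},\qquad \|u\|_\infty=\max_i|u_i| .
\]
Thus $\|u\|_2\le\|u\|_\infty$. Unit vectors and orthonormal bases of $\mathbb C^n$ refer to this inner product.

\subsection{Soft Geometric Block Model}

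Fix two even measurable functions $\Fin,\Fout:\T^d\to[0,1]$. (In \cite{ABD} they depend only on the norm of their argument, so they are even.) The edge densities are $\muin=\hFin(0)$ and $\muout=\hFout(0)$. Give $S=\T^d\times\{-1,1\}$ its uniform probability measure, and define the symmetric kernel
\[
W\big((x,s),(x',s')\big)=
\begin{cases}\Fin(x-x') & \text{if } s=s',\\ \Fout(x-x') & \text{if } s\ne s'.\end{cases}
\]

Let $n$ be even and let $\sigma\in\{-1,1\}^n$ have $n/2$ entries of each sign. The positions $X_1,\dots,X_n$ are independent and uniform on $\T^d$, and we put $Z_i=(X_i,\sigma_i)$. Given the positions, each pair of distinct nodes $i,j$ is joined independently with probability $W(Z_i,Z_j)$. Let $A$ be the adjacency matrix and $M=A/n$. Our probability bounds do not depend on $\sigma$, so they also hold for the random balanced labelling of~\cite{ABD}.

An estimator is \emph{strongly consistent} if it equals $\sigma$ or $-\sigma$ with probability tending to one (w.h.p.). It is \emph{weakly consistent} if its proportion of errors, up to a global sign, tends to zero in probability. Our almost sure statements hold however the graphs of different sizes are coupled.

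\subsection{Fourier modes}\label{sec:modes}

Let $\Phi$ be the following orthonormal basis of $L^2(S)$, where $k$ runs over $\Z^d$. To each $\phi\in\Phi$ we attach a number $\theta_\phi$, which is real because $\Fin$ and $\Fout$ are even:
\begin{align*}
\phi(x,s)&=e^{2\pi \mathrm{i}\,k\cdot x}, & \theta_\phi&=\tfrac12\big(\hFin(k)+\hFout(k)\big),\\
\phi(x,s)&=s\,e^{2\pi \mathrm{i}\,k\cdot x}, & \theta_\phi&=\tfrac12\big(\hFin(k)-\hFout(k)\big).
\end{align*}
For all $z,z'\in S$ we have
\begin{align}
\int_S W(z,y)\,\phi(y)\,dy&=\theta_\phi\,\phi(z),\label{eq:eigen}\\
\int_S W(z,y)\,W(z',y)\,dy&=\sum_{\phi\in\Phi}\theta_\phi^2\,\phi(z)\overline{\phi(z')}.\label{eq:parseval}
\end{align}
The first identity is a change of variables. It gives the coefficients of $W(z,\cdot)$ in the basis $\Phi$, and the second is then Parseval's identity. Taking $z=z'$ shows that $\sum_\phi\theta_\phi^2\le1$.

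Let $u_\phi=(\phi(Z_1),\dots,\phi(Z_n))$, so that $\|u_\phi\|_2=\|u_\phi\|_\infty=1$, and let $\varepsilon_n=5\sqrt{(\log n)/n}$. Lemma~\ref{lem:count} in the Appendix uses Hoeffding's inequality to pass from \eqref{eq:eigen} and \eqref{eq:parseval} to their sampled versions. Almost surely,
\begin{equation}\label{eq:one}
\|Mu_\phi-\theta_\phi u_\phi\|_\infty\to0\qquad\text{for every }\phi\in\Phi,
\end{equation}
and, for all large $n$,
\begin{equation}\label{eq:two}
\Big\|M^2v-\sum_{\phi\in\Phi}\theta_\phi^2\,\ip v{u_\phi}\,u_\phi\Big\|_\infty\le\varepsilon_n\qquad\text{for every unit vector } v\in\mathbb C^n .
\end{equation}
We prove the three theorems below deterministically, on the event where \eqref{eq:one} and \eqref{eq:two} hold.

\section{The limiting spectrum}\label{sec:spectrum}

\subsection{Convergence of the spectral measure}

\begin{theorem}\label{thm:spectrum}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $M$, and put $\mu_n=\sum_j\delta_{\lambda_j}$ and $\mu=\sum_{\phi}\delta_{\theta_\phi}$. Almost surely, $\mu_n(B)\to\mu(B)$ for every Borel set $B$ with $\mu(\partial B)=0$ and $0\notin\overline B$.
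\end{theorem}

\begin{remark}
This is \cite[Theorem~1]{ABD} without the assumption that $\Fin$ and $\Fout$ agree with their Fourier series at the origin.
\end{remark}

\begin{proof}
Choose $b>0$ such that $|t|\ge b$ on $B$, and let $g(t)=t^{-2}$ on $B$ and $g(t)=0$ elsewhere. Let $v_1,\dots,v_n$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_n$. Applying \eqref{eq:two} to $v_j$ and taking the inner product with $v_j$, we get
\[
\Big|\lambda_j^2-\sum_\phi\theta_\phi^2\,|\ip{v_j}{u_\phi}|^2\Big|\le\varepsilon_n .
\]
Multiply by $g(\lambda_j)$ and sum over $j$. Since $\sum_j\lambda_j^2=n^{-2}\sum_{i,l}A_{il}\le1$, at most $b^{-2}$ eigenvalues lie in $B$. Hence
\[
\Big|\mu_n(B)-\sum_\phi\theta_\phi^2\int g\,d\nu_{n,\phi}\Big|\le \frac{\varepsilon_n}{b^4},
\qquad\text{where }\ \nu_{n,\phi}=\sum_j|\ip{v_j}{u_\phi}|^2\,\delta_{\lambda_j}.
\]
Each $\nu_{n,\phi}$ is a probability measure, and by \eqref{eq:one},
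\[
\int(t-\theta_\phi)^2\,d\nu_{n,\phi}(t)=\|Mu_\phi-\theta_\phi u_\phi\|_2^2\to0 .
\]
The function $g$ is bounded, and it is continuous at $\theta_\phi$ because $\theta_\phi\notin\partial B$. Therefore $\int g\,d\nu_{n,\phi}\to g(\theta_\phi)$. As $\sum_\phi\theta_\phi^2\le1$, dominated convergence gives $\mu_n(B)\to\sum_\phi\theta_\phi^2\,g(\theta_\phi)=\mu(B)$.
\end{proof}

\subsection{Isolation of the ideal eigenvalue}

The mode $\phi_*(x,s)=s$ carries the communities:
\[
u_{\phi_*}=\sigma,\qquad \theta_*:=\theta_{\phi_*}=\frac{\muin-\muout}2 .
\]
The hypotheses of the consistency theorems are set out in \cite[Proposition~1]{ABD}. They are $\muin\ne\muout$ and
\begin{align*}
\hFin(k)+\hFout(k)&\ne\muin-\muout\qquad(k\in\Z^d),\\
\hFin(k)-\hFout(k)&\ne\muin-\muout\qquad(k\in\Z^d\setminus\{0\}).
\end{align*}
In our notation they say exactly that
\begin{equation}\label{eq:cond}
\theta_*\ne0\qquad\text{and}\qquad\theta_\phi\ne\theta_*\ \text{ for all }\phi\ne\phi_* .
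\end{equation}
The requirement $\muin\neq\muout$ is not repeated in \cite[Theorems~2 and~4]{ABD}, but their proofs use it, and Example~\ref{ex:equal} in the Appendix shows that it cannot be dropped.

\begin{proposition}\label{prop:gap}
Assume \eqref{eq:cond}. Then $\Delta=\inf_{\phi\ne\phi_*}|\theta_\phi-\theta_*|$ is positive. If $0<\eta<\min(\Delta,|\theta_*|)$, then almost surely, for all large $n$, exactly one eigenvalue of $M$, counted with multiplicity, lies in $[\theta_*-\eta,\theta_*+\eta]$.
\end{proposition}

\begin{proof}
Only finitely many $\phi$ satisfy $|\theta_\phi|\ge|\theta_*|/2$, so $\Delta>0$. The interval has $\mu$-measure one, its boundary has $\mu$-measure zero, and it does not contain $0$. Apply Theorem~\ref{thm:spectrum}.
\end{proof}

\section{Consistency of higher-order spectral clustering}\label{sec:consistency}

Algorithm~\ref{algo:hosc} is the method of \cite{ABD}, written with labels $\pm1$. If the eigenvalue or the eigenvector is not unique, any choice is allowed.

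\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{The matrix $A$ and the densities $\muin,\muout$.}
\KwOut{A labelling $\widetilde\sigma\in\{-1,1\}^n$.}
Find an eigenvalue $\lambda$ of $M=A/n$ nearest to $\theta_*=(\muin-\muout)/2$.\;
Take a real unit eigenvector $v$ for $\lambda$.\;
Put $\widetilde\sigma_i=1$ where $v_i>0$, and $\widetilde\sigma_i=-1$ elsewhere.\;
\caption{Higher-order spectral clustering}\label{algo:hosc}
\end{algorithm}

\subsection{Strong consistency without local improvement}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:cond}. Then, almost surely, the vector $v$ of Algorithm~\ref{algo:hosc} satisfies
\[
\min\big(\|v-\sigma\|_\infty,\ \|v+\sigma\|_\infty\big)\to0 ,
\]
and hence $\widetilde\sigma=\pm\sigma$ for all large $n$. In particular, Algorithm~\ref{algo:hosc} is strongly consistent.
\end{theorem}

\begin{remark}
This contains the weak consistency result \cite[Theorem~2]{ABD}, with zero errors in place of $O(\log n)$.
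\end{remark}

\begin{proof}
We locate $\lambda$, show that $v$ is nearly orthogonal to every mode other than $\sigma$, and then expand $\lambda^2v$.

(i) All eigenvalues of the symmetric matrix $M-\theta_*I$ have modulus at least $|\lambda-\theta_*|$, and $\sigma=u_{\phi_*}$ is a unit vector. So, by \eqref{eq:one},
\[
|\lambda-\theta_*|\le\|M\sigma-\theta_*\sigma\|_2\to0 .
\]

(ii) Fix $\phi\ne\phi_*$. By the symmetry of $M$ and \eqref{eq:one},
\begin{equation}\label{eq:orth}
|\lambda-\theta_\phi|\,|\ip v{u_\phi}|=|\ip v{Mu_\phi-\theta_\phi u_\phi}|\le\|Mu_\phi-\theta_\phi u_\phi\|_2\to0 .
\end{equation}
Since $\lambda-\theta_\phi\to\theta_*-\theta_\phi\ne0$, it follows that $\ip v{u_\phi}\to0$.

(iii) As $M^2v=\lambda^2v$, estimate \eqref{eq:two} gives
\begin{equation}\label{eq:key}
\big\|\lambda^2v-\theta_*^2\ip v\sigma\,\sigma\big\|_\infty\le\varepsilon_n+\sum_{\phi\ne\phi_*}\theta_\phi^2\,|\ip v{u_\phi}| .
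\end{equation}
The right-hand side tends to zero by (ii) and dominated convergence, because $|\ip v{u_\phi}|\le1$ and $\sum_\phi\theta_\phi^2\le1$. Dividing by $\lambda^2\to\theta_*^2>0$, we obtain real numbers $c_n$ with $\|v-c_n\sigma\|_\infty\to0$. Both $v$ and $\sigma$ are unit vectors, so $\big|1-|c_n|\big|\le\|v-c_n\sigma\|_\infty$. Hence $|c_n|\to1$, which proves the theorem.
\end{proof}

\begin{remark}\label{rem:rate}
The proof also gives a rate. With $\Delta$ as in Proposition~\ref{prop:gap}, step (i) and \eqref{eq:orth} bound the sum in \eqref{eq:key}, for large $n$, by
\[
\frac2\Delta\sum_\phi\theta_\phi^2\,\|Mu_\phi-\theta_\phi u_\phi\|_2 .
\]
By the last assertion of Lemma~\ref{lem:count}, this quantity has expectation $O(n^{-1/2})$, so by Markov's inequality it is at most $\varepsilon_n$ w.h.p. Thus $\min_\pm\|v\pm\sigma\|_\infty=O(\sqrt{(\log n)/n})$ w.h.p. The proof in \cite{ABD} gives this rate for the smaller norm $\|\cdot\|_2$.
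\end{remark}

\subsection{Strong consistency with local improvement}

The second algorithm of \cite{ABD} gives each node the label that $\widetilde\sigma$ assigns to most of its neighbours. It thus returns $\widehat\sigma_i=\sign\big((M\widetilde\sigma)_i\big)$, with ties broken arbitrarily. The next statement is \cite[Theorem~4]{ABD}.

\begin{theorem}\label{thm:vote}
Assume \eqref{eq:cond}. Then $\widehat\sigma$ is strongly consistent.
\end{theorem}

\begin{proof}
Almost surely, for large $n$, we have $\widetilde\sigma=\pm\sigma$ by Theorem~\ref{thm:main}, and so $\|M\widetilde\sigma-\theta_*\widetilde\sigma\|_\infty<|\theta_*|$ by \eqref{eq:one}. Hence $\widehat\sigma=\sign(\theta_*)\,\widetilde\sigma$, which is $\sigma$ or $-\sigma$.
\end{proof}

\section{Conclusions and future research}\label{sec:conclusion}

The consistency of higher-order spectral clustering in the dense SGBM, and the limiting spectrum of this model, follow from counting neighbours and common neighbours. The argument works coordinate by coordinate, and so it gives exact recovery from the eigenvector alone.

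The proof relies on pairs of nodes having many common neighbours. It therefore does not reach the nearly logarithmic degrees treated in \cite{ASV}. It would be interesting to know whether counting longer paths leads to a comparably short proof for sparser graphs.

\appendix
\section{Auxiliary results}

\subsection{Counting neighbours and common neighbours}\label{app:count}

\begin{lemma}\label{lem:count}
Almost surely, \eqref{eq:one} holds, and \eqref{eq:two} holds for all large $n$. Moreover, $\E\|Mu_\phi-\theta_\phi u_\phi\|_2^2\le2/n$ for every $\phi\in\Phi$.
\end{lemma}

\begin{proof}
Put $t_n=4\sqrt{(\log n)/n}$. For at most $n$ independent complex random variables $Y_l$ with $|Y_l|\le1$, Hoeffding's inequality \cite[Theorem~2]{Hoeffding}, applied to the real and imaginary parts, gives
\begin{equation}\label{eq:hoeffding}
\mathbb P\Big(\Big|\frac1n\sum_l(Y_l-\E Y_l)\Big|>t_n\Big)\le4e^{-nt_n^2/4}=\frac4{n^4}.
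\end{equation}
Since the labels are balanced, every bounded measurable $f$ on $S$ satisfies
\begin{equation}\label{eq:balance}
\frac1n\sum_{l=1}^n\int_{\T^d}f(x,\sigma_l)\,dx=\int_Sf(y)\,dy .
\end{equation}

(i) \emph{Neighbours.} We have $(Mu_\phi)_i=\frac1n\sum_{l\ne i}A_{il}\,\phi(Z_l)$. Given $X_i$, the summands are independent, since they involve different positions $X_l$ and different edges. By \eqref{eq:balance} with $f=W(Z_i,\cdot)\,\phi$ and by \eqref{eq:eigen}, the conditional mean of $(Mu_\phi)_i$ is within $1/n$ of $\theta_\phi\phi(Z_i)$; the error is the missing term $l=i$. So \eqref{eq:hoeffding} and a union bound over $i$ give
\[
\mathbb P\big(\|Mu_\phi-\theta_\phi u_\phi\|_\infty>t_n+1/n\big)\le4n^{-3}.
\]
As $\Phi$ is countable, \eqref{eq:one} follows from the Borel--Cantelli lemma. The conditional variance of $(Mu_\phi)_i$ is at most $1/n$, which also gives the last assertion (needed only in Remark~\ref{rem:rate}).

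(ii) \emph{Common neighbours.} Define
\[
D_{ij}=\frac1n\sum_{l}A_{il}A_{jl}-\int_SW(Z_i,y)\,W(Z_j,y)\,dy .
\]
Clearly $|D_{ii}|\le1$. For $i\ne j$, the summands with $l\in\{i,j\}$ vanish, and the others are independent given $X_i$ and $X_j$. By \eqref{eq:balance} with $f=W(Z_i,\cdot)\,W(Z_j,\cdot)$, the conditional mean of $D_{ij}$ has modulus at most $2/n$. So \eqref{eq:hoeffding} gives
\[
\mathbb P\Big(\max_{i\ne j}|D_{ij}|>t_n+2/n\Big)\le4n^{-2}.
\]
By the Borel--Cantelli lemma, almost surely, for all large $n$ and all $i$,
\[
\frac1n\sum_jD_{ij}^2\le\Big(t_n+\frac2n\Big)^2+\frac1n\le\varepsilon_n^2 .
\]
By \eqref{eq:parseval}, the $i$-th coordinate of the vector in \eqref{eq:two} equals $\frac1n\sum_jD_{ij}v_j$. The Cauchy--Schwarz inequality now gives \eqref{eq:two} for all unit vectors $v$ at once.
\end{proof}

\subsection{Equal edge densities}

The following example is not used in any proof. It shows that the condition $\theta_*\ne0$ cannot be removed from \eqref{eq:cond}, even for weak consistency.

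\begin{example}\label{ex:equal}
Take $d=1$, an irrational $r\in(0,\frac14)$, and $\Fout(x)=1(|x|\le r)$, $\Fin(x)=1(r<|x|\le2r)$ on $[-\frac12,\frac12]$. Then $\theta_*=0$. The other numbers $\theta_\phi$ are
\[
2r,\qquad \frac{\sin 4\pi kr}{2\pi k},\qquad\frac{(\cos2\pi kr-1)\sin2\pi kr}{\pi k}\qquad(k\ne0),
\]
and none of them is zero.

Call two nodes \emph{close} if they have the same label and are at distance at most $h=n^{-7/4}$. The birthday bound for $n/2$ points in $\lceil1/h\rceil=o(n^2)$ equal arcs shows that a close pair exists w.h.p. A third node adjacent to exactly one node of a close pair $i,j$ must lie within $h$ of one of the points $X_i\pm r$, $X_i\pm2r$. The expected number of such triples is $O(n^3h^2)=o(1)$. Close nodes are not adjacent once $h<r$, so w.h.p.\ two columns of $A$ coincide. The difference of the corresponding coordinate vectors is then an eigenvector for the eigenvalue $0=\theta_*$. Algorithm~\ref{algo:hosc} may select it, and then puts $n-1$ nodes in one cluster.
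\end{example}

\end{document}
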